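\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Vio}{\mathrm{Vio}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}

\title{Fair Contextual Bandits:\\ Minimax Regret for Every Context Distribution and Fairness Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system that shares tasks among several people may have to guarantee each of them a minimum rate of selection. Chen et al.\ modeled this as a bandit problem with $K$ arms, $M$ random contexts and adversarial losses, and proved a regret bound of $O(\sqrt{TMK\ln K})$ over $T$ rounds. We determine the minimax regret of this problem, up to universal constants, for every horizon, number of arms, context distribution and minimum rate. It is always $O(\sqrt{TMK})$, and it can be smaller by polynomial factors. The upper bound uses a new regularizer, and the lower bound holds already for stochastic losses. The same regret is attainable when the context distribution is unknown, with less fairness violation than in the earlier analysis. Violation can also be avoided altogether with high probability, at an additional cost that is optimal in the worst case.
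\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a scheduler that routes incoming questions to a team of tutors. It should learn which tutor is good at which topic, and it should also keep every tutor involved. Chen et al.~\cite{chen} capture both demands in a contextual bandit problem. The $K$ arms are the people, the $M$ contexts are the kinds of task, and contexts are drawn from a distribution $q$. In each round, every arm must be selected with probability at least $v$ on average over the context. Their main theorem gives regret $O(\sqrt{TMK\ln K})$ against adversarial losses.

How much regret does a fair learner have to suffer? The bound above depends on neither $q$ nor $v$, and it comes without a lower bound. Lower bounds for ordinary bandits do not carry over, because fairness restricts the benchmark as well as the learner. For example, with one context and $v=1/K$ the regret is zero.

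We answer the question for all values of the parameters. Order the contexts so that $q_1\ge\dots\ge q_M$, and let $\gamma=1-Kv$ be the probability that remains after every arm has received its minimum. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the minimax regret equals, up to universal constants,
\begin{equation}\label{eq:rate}
R_T=\underbrace{\sum_{j=2}^M\min\Big\{q_jT,\sqrt{q_jKT}\Big\}}_{A_T}
+\underbrace{\gamma\min\Big\{T,\sqrt{KT\big(1+\ln\min\{K,1/\gamma\}\big)}\Big\}}_{B_T}.
\end{equation}
Thus fairness makes the most frequent context cheaper to learn, while every other context costs as much as an unconstrained bandit problem. For $M\ge2$, the worst case over $q$ is $\Theta(\min\{T,\sqrt{TMK}\})$ at every fairness level. Skewed distributions are much easier: if $q_j\propto j^{-3}$, the regret is $O(\sqrt{KT})$ however large $M$ is. The factor $\ln K$ is absent from the worst case, but a logarithm is unavoidable in $B_T$.

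We also treat unknown $q$. Regret $O(R_T)$ remains attainable, with average violation $O(\sqrt{vM/T})$. This improves both guarantees that Chen et al.\ give for that setting. A more cautious choice of one parameter makes the algorithm fair in all rounds with high probability, and $1/\gamma$ then enters the regret only through an additive start-up cost.

\section{Problem Definition}\label{sec:problem}

We use the model of~\cite{chen}. There are $K\ge2$ arms, $M\ge1$ contexts and a fairness level $v\in[0,1/K]$. Let $\Delta_K$ be the simplex over $[K]=\{1,\dots,K\}$, with center $u$ and vertices $e_1,\dots,e_K$. A \emph{policy} is a tuple $P=(p^1,\dots,p^M)\in\Delta_K^M$. Round $t=1,\dots,T$ runs as follows.
\begin{enumerate}
\item The learner chooses a policy $P_t$, using its past observations and possibly private randomness.
\item A context $j_t\sim q$ is drawn independently of the past. The environment chooses $l_t\in[0,1]^K$, which may depend on $j_t$ and on the past.
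\item An arm $i_t\sim p_t^{j_t}$ is drawn, and the learner observes $j_t$, $i_t$ and $l_t(i_t)$.
\end{enumerate}
Until Section~\ref{sec:unknown} the learner knows $q$. Contexts of probability zero are omitted.

Call a weight vector $a\in[0,1]^M$ \emph{admissible} if $Kv\le\sum_ja_j\le1$, and set
\[
\Omega(a)=\Big\{P\in\Delta_K^M:\ \sum_{j=1}^Ma_jp^j(i)\ge v\ \text{ for all }i\in[K]\Big\}.
\]
This compact convex set contains the uniform policy $(u,\dots,u)$. A learner is \emph{fair} if $P_t\in\Omega(q)$ in every round. Its regret is
\[
\Reg=\max_{P_*\in\Omega(q)}\E\Big[\sum_{t=1}^T\inner{p_t^{j_t}-p_*^{j_t},l_t}\Big].
\]

We write $\TV(p,p')=\sum_i(p(i)-p'(i))_+=\frac12\|p-p'\|_1$, so that $\inner{p-p',l}\le\TV(p,p')$ for $l\in[0,1]^K$. Let $\rho=1-q_1$. For $s\in[0,1]$ and $m,n\ge0$ define
\[
\Lambda(s)=1+\ln\min\{K,1/s\},\quad
G(s,m)=s\min\big\{m,\sqrt{Km\Lambda(s)}\big\},\quad
f_n(s)=\min\big\{sn,\sqrt{Ksn}\big\},
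\]
with $1/0=\infty$. Then $A_n=\sum_{j\ge2}f_n(q_j)$ and $B_n=G(\gamma,n)$. Since $s\Lambda(s)\le1$, and since $f_n$ is concave with $f_n(0)=0$,
\begin{equation}\label{eq:basic}
G(s,n)\le f_n(s)\qquad\text{and}\qquad f_n(\rho)\le A_n .
\end{equation}
All constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are universal.

\section{Background}\label{sec:background}

\noindent\textbf{Adversarial Bandits.}
For $M=1$ and $v=0$, Auer et al.~\cite{auer} proved an upper bound of order $\sqrt{KT\ln K}$ and a lower bound of order $\sqrt{KT}$. Audibert and Bubeck~\cite{audibert} removed the logarithm. Their method is Follow-the-Regularized-Leader (FTRL) with the Tsallis entropy~\cite{abernethy}. Using that entropy in the algorithm of~\cite{chen} is a routine way to remove its $\ln K$, but the resulting bound does not capture the effect of $v$. Our regularizer borrows two further ideas. One is from Zimmert et al.~\cite{zimmert}, who use Tsallis curvature for rarely observed coordinates and Shannon curvature for well observed ones. The other is the smoothed entropy for signed vectors of Ghai et al.~\cite{ghai}.

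\medskip
\noindent\textbf{Bandits with Restricted Policies.}
With one context, the fair policies are the mixtures of the distributions $(1-\gamma)u+\gamma e_i$. This is the $\epsilon$-greedy family in the study of mediator feedback by Eldowa et al.~\cite{eldowa}. For long horizons, their results give an upper bound of order $\gamma\sqrt{KT\ln K}$ and a lower bound of order $\gamma\sqrt{KT}$. The case $M=1$ of~\eqref{eq:rate} closes this gap and shows that neither bound is tight for all $\gamma$.

\medskip
\noindent\textbf{Bandits with Unknown Constraints.}
Slivkins et al.~\cite{slivkins} treat contextual bandits with general cumulative packing and covering constraints. When unknown constraints must hold in every round, the usual approach combines pessimistic estimates with a strictly feasible policy~\cite{pacchiano,stradi}. For adversarial losses, Zuo and Stradi~\cite{zuo} recently obtained a leading regret term proportional to $\sqrt T$ divided by the feasibility margin, which is optimal for general constraints. The margin in our problem is $\gamma/K$, so such bounds scale with $\sqrt T/\gamma$. Section~\ref{sec:unknown} shows that minimum-rate constraints avoid this product.

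\medskip
\noindent\textbf{Fair Bandits.}
Minimum selection rates were studied for stochastic bandits without contexts in~\cite{li,claure,patil}. Other definitions compare the merit of arms~\cite{joseph} or require similar treatment of similar contexts~\cite{xue}, and they lead to different problems. The closest work is that of Chen et al.~\cite{chen}. We take from it the model, the use of FTRL over the joint feasible set, and the doubling epochs for unknown $q$. We are not aware of an earlier lower bound for this model with several contexts and $v>0$.

\section{Algorithm}\label{sec:algorithm}

Fairness keeps the distribution used in a frequent context close to uniform. If $a$ is admissible and $P\in\Omega(a)$, then $p^j(i)\ge a_jp^j(i)\ge v-\sum_{j'\ne j}a_{j'}p^{j'}(i)$. Hence $(1/K-p^j(i))_+\le\gamma/K+\sum_{j'\ne j}a_{j'}p^{j'}(i)$, and summing over $i$ gives
\begin{equation}\label{eq:radius}
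\TV(p^j,u)\le\sigma_j(a):=\min\{1,\gamma+1-a_j\}.
\end{equation}
We therefore look for a regularizer suited to a total variation ball of radius $s\in(0,1]$ around $u$. In terms of the rescaled probability $w=Kp(i)$, define
\[
h_s(w)=\frac{w\,(s+|w-1|)}{\sqrt{\max\{1,w\}}},\qquad
\phi_s(w)=\int_1^w\frac{w-z}{h_s(z)}\,dz .
\]
The function $\phi_s$ is nonnegative, continuous and convex on $[0,\infty)$. It satisfies $\phi_s''=1/h_s$ on $(0,\infty)$, and $\phi_s'(w)\to-\infty$ as $w\downarrow0$. Its curvature is that of the Shannon entropy near $0$, of a smoothed entropy of the deviation $|w-1|$ near $1$, and of the Tsallis entropy for large $w$.

Algorithm~\ref{alg:known} runs FTRL with a separate radius and learning rate for each context. It ignores the losses of contexts that are too rare to learn. Each round requires solving a convex program in $MK$ variables. The probabilities $p_t^j(i)$ with $j\in J$ are positive, because $\phi_s'(0+)=-\infty$ and moving toward the uniform policy preserves feasibility. The loss estimator is thus well defined. We allow general weights $a$ for later use.

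\begin{algorithm}[t]
\caption{Fair FTRL with Context Weights $a$}\label{alg:known}
\begin{algorithmic}[1]
\State \textbf{Input:} admissible weights $a$, horizon $n$
\State \textbf{Define:} $\sigma_j=\sigma_j(a)$ and $J=\{j:\sigma_j>0,\ a_jn\ge K\Lambda(\sigma_j)\}$
\State \textbf{Define:} $\eta_j=\sqrt{K\Lambda(\sigma_j)/(a_jn)}$ for $j\in J$, and $\Psi(P)=\sum_{j\in J}\eta_j^{-1}\sum_{i}\phi_{\sigma_j}(Kp^j(i))$
\For{$t=1,\dots,n$}
\State Choose $P_t\in\argmin_{P\in\Omega(a)}\sum_{t'<t}\langle p^{j_{t'}},\hat l_{t'}\rangle+\Psi(P)$, breaking ties by least norm
\State Receive $j_t$ and draw $i_t\sim p_t^{j_t}$
\State Set $\hat l_t=\big(l_t(i_t)/p_t^{j_t}(i_t)\big)e_{i_t}$ if $j_t\in J$, and $\hat l_t=0$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
With input $(q,T)$, Algorithm~\ref{alg:known} is fair and satisfies
\[
\Reg\le\min\big\{36R_T,\ 18\sqrt{TMK}\big\}.
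\]
More generally, with any admissible input $(a,n)$, for all $P\in\Omega(a)$ and $n'\le n$,
\begin{equation}\label{eq:general}
\E\Big[\sum_{t=1}^{n'}\inner{p_t^{j_t}-p^{j_t},l_t}\Big]\le36R_n+48n\|q-a\|_1 .
\end{equation}
\end{theorem}

\begin{proof}
Fairness for $a=q$ holds by construction. We bound the regret in four steps.

\emph{Step 1: size of the regularizer.}
For $w\le z\le1$ and $z>0$ we have $(z-w)/z\le1-w$. So for $w\le1$,
\[
\phi_s(w)\le(1-w)\int_w^1\frac{dz}{s+1-z}=(1-w)\ln\Big(1+\frac{1-w}{s}\Big).
\]
For $w\ge1$, bound $w-z$ by $w-1$, split the integral at $z=2$, and use $\int_2^\infty\frac{dz}{\sqrt z(z-1)}=2\ln(1+\sqrt2)<2$. In both cases,
\[
\phi_s(w)\le|w-1|\Big(2+\ln\Big(1+\frac{\min\{1,|w-1|\}}{s}\Big)\Big).
\]
Let $\TV(p,u)\le s$ and $w_i=Kp(i)$. Then $|w_i-1|\le Ks$ and $\sum_i|w_i-1|\le2Ks$. The last factor above is therefore at most $2+\ln(1+\min\{1/s,K\})\le3\Lambda(s)$. Also $h_s(w)/w\le s+|w-1|$ for $w>0$. We obtain
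\begin{equation}\label{eq:size}
\sum_i\phi_s(w_i)\le6Ks\Lambda(s),\qquad\text{and}\qquad
\sum_i\frac{h_s(w_i)}{w_i}\le3Ks\ \text{ if all }w_i>0 .
\end{equation}

\emph{Step 2: stability of one coordinate.}
Let $D_s(y,w)=\phi_s(y)-\phi_s(w)-\phi_s'(w)(y-w)$. We claim that
\begin{equation}\label{eq:stab}
b(w-y)-D_s(y,w)\le\frac{e^2}{2}\,b^2h_s(w)\qquad\text{for }w>0,\ y\ge0,\ 0\le b\le1/w .
\end{equation}
For $\theta\ge0$, let $w_\theta\in(0,w]$ solve $\phi_s'(w_\theta)=\phi_s'(w)-\theta$. Then $dw_\theta/d\theta=-h_s(w_\theta)$. The maximum $\Phi(\theta)=\max_{y\ge0}\{\theta(w-y)-D_s(y,w)\}$ is attained at $w_\theta$. Hence $\Phi(0)=0$, $\Phi'(\theta)=w-w_\theta$ and $\Phi''(\theta)=h_s(w_\theta)$. It suffices to show that $h_s(w_\theta)\le e^2h_s(w)$ for $\theta\le b$.

If $w\le1/2$, this holds because $h_s$ is increasing on $(0,1/2]$. If $w>1/2$, then $b<2$. Except at the point $1$, where $h_s$ is continuous, we have $h_s'\ge-1$. So $\frac{d}{d\theta}\ln h_s(w_\theta)=-h_s'(w_\theta)\le1$, and the claim follows.

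\emph{Step 3: summing over rounds.}
Let $L_t(P)=\langle p^{j_t},\hat l_t\rangle$ and $F_t=\Psi+\sum_{t'<t}L_{t'}$, and let $P_{n'+1}$ minimize $F_{n'+1}$ over $\Omega(a)$. These functions involve only the contexts in $J$. First-order optimality of $P_t$ gives $F_t(P_{t+1})\ge F_t(P_t)+D_\Psi(P_{t+1},P_t)$, where $D_\Psi$ is the Bregman divergence of $\Psi$. Summing, and using $F_1\ge0$ and $F_{n'+1}(P_{n'+1})\le F_{n'+1}(P)$, yields the standard inequality
\begin{equation}\label{eq:ftrl}
\sum_{t\le n'}\big(L_t(P_t)-L_t(P)\big)\le\Psi(P)+\sum_{t\le n'}\big(L_t(P_t)-L_t(P_{t+1})-D_\Psi(P_{t+1},P_t)\big).
\end{equation}
The estimator is unbiased when $j_t\in J$. So the expectation of the left side is the expected regret against $P$ on those rounds.

The $t$-th summand on the right is nonpositive if $j_t\notin J$. Suppose that $j_t=j\in J$ and $i_t=i$. Put $w_i=Kp_t^j(i)$, $y=Kp_{t+1}^j(i)$ and $b=\eta_jl_t(i)/w_i$. Since $\eta_j\le1$, inequality~\eqref{eq:stab} applies, and the summand is at most
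\[
\frac1{\eta_j}\big(b(w_i-y)-D_{\sigma_j}(y,w_i)\big)\le\frac{e^2\eta_j}{2}\cdot\frac{h_{\sigma_j}(w_i)}{w_i^2}.
\]
Given the past and $P_t$, the pair $(j,i)$ has probability $q_jw_i/K$. By~\eqref{eq:radius} and~\eqref{eq:size}, context $j$ contributes at most $\frac32e^2\eta_j\sigma_jq_j\le12\eta_j\sigma_jq_j$ per round in expectation. Together with its share of $\Psi(P)$, its total contribution is at most
\[
\frac{6K\sigma_j\Lambda(\sigma_j)}{\eta_j}+12\eta_j\sigma_jq_jn\le18\,G(\sigma_j,a_jn)+12n|q_j-a_j| .
\]
For $j\notin J$ we have $G(\sigma_j,a_jn)=\sigma_ja_jn$. By~\eqref{eq:radius}, the expected regret in such a context is at most $2\sigma_jq_jn$, which obeys the same bound. The left side of~\eqref{eq:general} is therefore at most
\begin{equation}\label{eq:sumG}
18\sum_jG(\sigma_j(a),a_jn)+12n\|q-a\|_1 .
\end{equation}

\emph{Step 4: comparison with $R_n$.}
The function $G$ is nondecreasing in both arguments, since $s^2\Lambda(s)$ is nondecreasing. The ratio $G(s,m)/s$ is nonincreasing in $s$ and at most $m$. The ratio $G(s,m)/m$ is nonincreasing in $m$ and at most $1$. It follows that $G$ is subadditive and $m$-Lipschitz in $s$, and $1$-Lipschitz in $m$. In particular,
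\[
G(\sigma_j(a),a_jn)\le G(\sigma_j(q),q_jn)+2n|q_j-a_j| .
\]
By~\eqref{eq:basic}, $G(\sigma_j(q),q_jn)\le f_n(q_j)$ for every $j$. For the first context we also have
\[
G(\sigma_1(q),q_1n)\le G(\gamma,n)+G(\rho,n)\le B_n+A_n .
\]
Hence $\sum_jG(\sigma_j(q),q_jn)\le2R_n$, and~\eqref{eq:sumG} implies~\eqref{eq:general}. For input $(q,T)$, the bound~\eqref{eq:sumG} is also at most $18\sum_j\sqrt{q_jKT}\le18\sqrt{TMK}$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

No fair learner improves on Algorithm~\ref{alg:known} by more than a constant factor, for any choice of the parameters.

\begin{theorem}\label{thm:lower}
There is a universal constant $c_0>0$ with the following property. For all $T\ge1$, $K\ge2$, $M\ge1$, $q$ and $v\in[0,1/K]$, and for every fair learner, there is an environment in which
\[
\Reg\ge c_0R_T .
\]
Its losses are Bernoulli variables whose means depend only on the context and the arm.
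\end{theorem}

Section~\ref{sec:lowerB} proves a bound of order $B_T$ when $\rho<\gamma/2$, and Section~\ref{sec:lowerA} proves a bound of order $A_T$ in all cases. These two bounds imply the theorem. Indeed, if $\rho\ge\gamma/2$, then~\eqref{eq:basic} gives $A_T\ge f_T(\rho)\ge f_T(\gamma)/2\ge B_T/2$, so the second bound suffices. Otherwise we take the larger of the two. We do not optimize constants.

An environment is specified by a table $g\in[0,1/4]^{M\times K}$. Given $j_t=j$, the losses $l_t(i)$ are fresh independent Bernoulli variables with means $1/2-g(j,i)$. We use three standard facts; see~\cite{lattimore} for the first two.
\begin{itemize}
\item \emph{Chain rule.} The divergence $\KL(\PP\|\QQ)$ between the laws of the interaction in two environments is the $\PP$-expectation of the sum, over rounds, of the divergences between the laws of the observed loss. For $\epsilon\le1/4$, the Bernoulli divergence between $1/2$ and $1/2-\epsilon$ is at most $4\epsilon^2$ in either direction.
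\item \emph{Pinsker's inequality.} If $Y$ takes values in an interval of length $b$, then $|\E_\PP Y-\E_\QQ Y|\le b\sqrt{\KL(\PP\|\QQ)/2}$.
\item \emph{The Donsker--Varadhan inequality.} Applied to $\lambda\one_E$, for an event $E$ and $\lambda>0$, it gives
\begin{equation}\label{eq:dv}
\lambda\,\PP(E)\le\KL(\PP\|\QQ)+\ln\big(1+e^\lambda\QQ(E)\big).
\end{equation}
\end{itemize}

\subsection{How Fairness Affects Regret}\label{sec:lowerB}

We hide one good arm in the first context, as in~\cite{auer}. A fair learner can give extra samples to only a few arms. A Fano-type argument (see~\cite{gerchinovitz}) turns this limitation into the logarithm in $B_T$.

\begin{proof}[Proof of the bound of order $B_T$]
Assume $\rho<\gamma/2$. Then $q_1>1/2$, and $\TV(p_t^1,u)\le2\gamma$ by~\eqref{eq:radius}. Let $\Lambda=\Lambda(\gamma)$, $c=2^{-9}$ and $\epsilon=c\min\{1,\sqrt{K\Lambda/T}\}$. Environment $i\in[K]$ has $g(1,i)=\epsilon$ and all other entries zero. Environment $0$ has $g=0$. Write $\PP_i$ and $\E_i$ for the corresponding laws and expectations, and put
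\[
W_i=\sum_{t=1}^T\Big(p_t^1(i)-\frac1K\Big),\qquad U_i=\sum_{t=1}^T\Big(p_t^1(i)-\frac1K\Big)_+ .
\]
Then $\sum_iW_i=0$, $|W_i|\le2\gamma T$ and $\sum_iU_i\le2\gamma T$.

The policy that uses $(1-\gamma)u+\gamma e_i$ in context $1$ and $u$ elsewhere is in $\Omega(q)$. So the regret in environment $i$ is at least $q_1\epsilon(\gamma T/2-\E_iW_i)$. We will show that
\begin{equation}\label{eq:goalB}
\frac1K\sum_{i=1}^K\E_iW_i\le\frac{\gamma T}{4}.
\end{equation}
It follows that some environment has regret at least $\epsilon\gamma T/8=cB_T/8$.

Suppose first that $\Lambda\le2^9$. The chain rule gives $\sum_i\KL(\PP_0\|\PP_i)\le4\epsilon^2T$. By the inequalities of Pinsker and Jensen, the left side of~\eqref{eq:goalB} is at most
\[
4\gamma T\sqrt{2\epsilon^2T/K}\le4\gamma Tc\sqrt{2\Lambda}\le\gamma T/4 .
\]

Now suppose that $\Lambda>2^9$. Let $m=\min\{T/K,\gamma T/8\}$ and $E_i=\{U_i>m\}$. Since $e^{\Lambda-1}=\min\{K,1/\gamma\}$, Markov's inequality gives
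\[
\frac1K\sum_i\PP_0(E_i)\le\frac{2\gamma T}{Km}=\max\Big\{2\gamma,\frac{16}K\Big\}\le16e^{-(\Lambda-1)} .
\]
Let $\tau_i$ be the first round $t$ with $\sum_{t'\le t}(p_{t'}^1(i)-1/K)_+>m$, so that $E_i=\{\tau_i\le T\}$. Whether $\tau_i\le t$ is decided before the losses of round $t$ are drawn. We may therefore define a law $\PP_i'$ by using environment $i$ before round $\tau_i$ and environment $0$ from that round on, and then $\PP_i'(E_i)=\PP_i(E_i)$. The sum of $p_t^1(i)$ over the rounds $t\le T$ with $t<\tau_i$ is at most $T/K+m\le2T/K$. Hence $\KL(\PP_i'\|\PP_0)\le8\epsilon^2T/K\le8c^2\Lambda$. Applying~\eqref{eq:dv} with $\lambda=\Lambda-1$, and using $\ln(1+x)\le x$, we get
\[
\frac1K\sum_i\PP_i(E_i)\le\frac{8c^2\Lambda+16}{\Lambda-1}\le\frac1{16}.
\]
Finally, $W_i\le U_i\le m+2\gamma T\one_{E_i}$, which proves~\eqref{eq:goalB}.
\end{proof}

\subsection{The Cost of Contexts}\label{sec:lowerA}

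One good arm per context is not enough for this bound, because a fair benchmark may be unable to concentrate on that arm. We instead make each context--arm pair good independently, with a probability that depends on the context. If all gaps are scaled by a small constant $c$, the learner's advantage over uniform play is essentially quadratic in $c$. We construct a fair policy whose advantage is linear in $c$.

\begin{proof}[Proof of the bound of order $A_T$]
Assume $M\ge2$, since otherwise $A_T=0$. Identify a policy with the table $x(j,i)=q_jp^j(i)$. The fair policies then form the set $\mathcal X$ of nonnegative tables with row sums $q_j$ and column sums at least $v$. The learner's average table $X(j,i)=\frac1T\sum_tq_jp_t^j(i)$ lies in $\mathcal X$, and the expected number of rounds with $(j_t,i_t)=(j,i)$ is $T\,\E X(j,i)$. Let
\[
d_j=\min\Big\{1,\sqrt{K/(q_jT)}\Big\},\qquad H(S)=\sum_{j\in S}q_jd_j,\qquad H=H(\{2,\dots,M\})=A_T/T .
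\]
In this proof, $c=2^{-19}$, $C=2^{15}$ and $\epsilon_j=cd_j$.

\emph{Step 1: the learner's advantage.}
Fix $S\subseteq\{2,\dots,M\}$ and numbers $\pi_j\in(0,1/2]$ for $j\in S$. Draw independent variables $\theta(j,i)\sim\mathrm{Bernoulli}(\pi_j)$ for $j\in S$ and $i\in[K]$. Set $g(j,i)=\epsilon_j\theta(j,i)$ in these rows and $g=0$ in the others. Define
\[
V(x)=\sum_{j\in S}\epsilon_j\sum_i\big(\theta(j,i)-\pi_j\big)x(j,i).
\]
On $\mathcal X$, this differs from $\inner{g,x}$ by a constant. So for any $x_\theta\in\mathcal X$ depending on $\theta$, the regret averaged over $\theta$ is at least $T(\E V(x_\theta)-\E V(X))$.

Put $b_j=q_j/(K\pi_j)$. We claim that
\begin{equation}\label{eq:learner}
\E V(X)\le2c^2H(S)+\E\sum_{j\in S}\epsilon_j\sum_i\big(X(j,i)-b_j\big)_+ .
\end{equation}
Fix a pair $(j,i)$ with $j\in S$, and let $Y=\min\{X(j,i),b_j\}$. Let $\PP^0$ and $\PP^1$ be the joint laws of the interaction and the other entries of $\theta$, given $\theta(j,i)=0$ and $\theta(j,i)=1$. By independence, the chain rule and $\pi_j\le1/2$,
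\[
\KL(\PP^0\|\PP^1)\le4\epsilon_j^2T\,\E^0X(j,i)\le8\epsilon_j^2T\,\E X(j,i).
\]
Pinsker's inequality and $\pi_jb_j=q_j/K$ now give
\[
\E\big[(\theta(j,i)-\pi_j)Y\big]=\pi_j(1-\pi_j)\big(\E^1Y-\E^0Y\big)\le\frac{2q_j\epsilon_j}{K}\sqrt{T\,\E X(j,i)} .
\]
By Cauchy--Schwarz, the sum of these bounds over $i$ is at most $2q_j\epsilon_j\sqrt{q_jT/K}\le2cq_j$. Multiply by $\epsilon_j$ and sum over $j\in S$. Since $X(j,i)-Y=(X(j,i)-b_j)_+$ and $\theta(j,i)-\pi_j\le1$, this proves~\eqref{eq:learner}.

Now split the contexts into
\[
S_1=\{j\ge2:C\gamma d_j>H\},\qquad S_2=\{j\ge2:C\gamma d_j\le H\}.
\]
One of $H(S_1)$ and $H(S_2)$ is at least $H/2$. It suffices to obtain an average regret of at least $2^{-18}cTH(S)$ for each of $S=S_1$ and $S=S_2$.

\emph{Step 2: the set $S_1$.}
Take $\pi_j=1/K$. Then $b_j=q_j$, and the last term of~\eqref{eq:learner} vanishes. The set $S_1$ has probability at most $C\gamma$, because $H\sum_{j\in S_1}q_j\le C\gamma H(S_1)\le C\gamma H$.

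For $j\in S_1$, let $i(j)$ maximize $\theta(j,\cdot)$, and use the distribution $(1-1/C)u+e_{i(j)}/C$. Use $u$ in the other contexts. Every column sum of the resulting table $x_\theta$ is at least $(1-\gamma)/K=v$, so $x_\theta\in\mathcal X$. Moreover,
\[
\E\max_i\theta(j,i)-\frac1K=\Big(1-\frac1K\Big)\Big(1-\Big(1-\frac1K\Big)^{K-1}\Big)\ge\frac14 .
\]
Therefore $\E V(x_\theta)-\E V(X)\ge\big(\frac1{4C}-2c\big)cH(S_1)=2^{-18}cH(S_1)$.

\emph{Step 3: the set $S_2$.}
Take $\pi_j=\max\{q_j,1/K\}$, so that $b_j=\min\{q_j,1/K\}$. Here $\pi_j\le1/2$ because $q_j\le1/2$ for $j\ge2$. Since $X(j,i)\le q_j$ and $v\le1/K$, we have $(X(j,i)-b_j)_+\le(X(j,i)-v)_+$. Each column of $X$ sums to at least $v$, so
\[
\sum_i\sum_j\big(X(j,i)-v\big)_+\le\sum_i\Big(\sum_jX(j,i)-v\Big)=\gamma .
\]
The last term of~\eqref{eq:learner} is thus at most $cH/C$. We only need this step when $H(S_2)\ge H/2$, and in that case
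\begin{equation}\label{eq:learner2}
\E V(X)\le(2c+2^{-14})\,cH(S_2).
\end{equation}

It remains to construct the benchmark. For a table $z$, write a dot for summation over an index, and define
\[
(\Gamma z)(j,i)=z(j,i)-\frac{z(j,\cdot)}K-q_jz(\cdot,i)+\frac{q_jz(\cdot,\cdot)}K .
\]
All row and column sums of $\Gamma z$ are zero. Let $\alpha=2^{-9}$. Put $z(j,i)=\alpha b_j\theta(j,i)$ for $j\in S_2$, and $z=0$ in the other rows. Then $\E z(j,i)=\alpha q_j/K$ for $j\in S_2$. Obtain $y$ from $z$ by setting to zero every row with $z(j,\cdot)>q_j/2$ and every column with $z(\cdot,i)>1/(2K)$. Define
\[
x_\theta(j,i)=\frac{q_j}K+(\Gamma y)(j,i).
\]
The truncation makes each of the two negative terms in $(\Gamma y)(j,i)$ at most $q_j/(2K)$ in size. Hence $x_\theta\ge0$. Its row sums are $q_j$ and its column sums are $1/K$, so $x_\theta\in\mathcal X$.

Fix $j\in S_2$. The coefficient of $z(j,i)$ in $(\Gamma z)(j,i)$ is $(1-1/K)(1-q_j)$. By independence,
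\[
\E\sum_i\big(\theta(j,i)-\pi_j\big)(\Gamma z)(j,i)=\alpha q_j(1-\pi_j)\Big(1-\frac1K\Big)(1-q_j)\ge\frac{\alpha q_j}8 .
\]
Next consider the removed part $\xi=z-y\ge0$. Given $\theta(j,i)=1$, the mean of $z(j,\cdot)$ is at most $2\alpha q_j$, and the mean of $z(\cdot,i)$ is at most $2\alpha/K$. By Markov's inequality, the entry $(j,i)$ is then removed with probability at most $8\alpha$. So $\E\xi(j,i)\le8\alpha^2q_j/K$, a bound that holds trivially in the rows outside $S_2$. Consequently,
\[
\E\sum_i|(\Gamma\xi)(j,i)|\le2\,\E\xi(j,\cdot)+2q_j\,\E\xi(\cdot,\cdot)\le32\alpha^2q_j=\frac{\alpha q_j}{16}.
\]
The term $q_j/K$ of $x_\theta$ contributes zero to $\E V(x_\theta)$, and $\Gamma y=\Gamma z-\Gamma\xi$. Thus
\[
\E V(x_\theta)\ge\frac{\alpha}{16}\sum_{j\in S_2}\epsilon_jq_j=2^{-13}cH(S_2).
\]
Subtracting~\eqref{eq:learner2} leaves more than $2^{-18}cH(S_2)$.

For whichever of the two sets has $H(S)\ge H/2$, some value of $\theta$ therefore gives $\Reg\ge2^{-19}cA_T$.
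\end{proof}

For uniform $q$ and $M\ge2$ we have $A_T\ge\frac12\min\{T,\sqrt{TMK}\}$. Together with Theorem~\ref{thm:upper}, this gives the worst-case rate stated in the introduction.

\section{Unknown Context Distributions}\label{sec:unknown}

Suppose now that the learner does not know $q$, and let $T\ge2$. Chen et al.~\cite{chen} measure departures from fairness by
\[
\Vio=\E\Big[\frac1T\sum_{t=1}^T\Big(v-\min_{i}\sum_jq_jp_t^j(i)\Big)_+\Big].
\]
They obtain $\Reg=O(\sqrt{TMK\ln K})$ and $\Vio=O\big(\sqrt{M\ln(TM)/T}+M\ln(TM)\ln T/T\big)$. Their method relaxes the estimated constraint so that the benchmark remains feasible.

This relaxation is unnecessary, and the constraint can even be tightened. An infeasible benchmark can be repaired by moving probability from arms above the minimum rate to arms below it. The cost of the repair is of the order of the estimation error, with no factor $1/\gamma$. Algorithm~\ref{alg:unknown} accordingly uses the empirical distribution, lowered by an amount controlled by a parameter $L\ge0$. It does not use the ordering of the contexts.

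\begin{algorithm}[t]
\caption{Fair FTRL with Estimated Context Weights}\label{alg:unknown}
\begin{algorithmic}[1]
\State \textbf{Input:} confidence parameter $L\ge0$
\State Use the uniform policy in round $1$
\For{$n=1,2,4,\dots$ with $n<T$}
\State Let $\hat q$ be the empirical distribution of $j_1,\dots,j_n$, and set $a_j=\big(\sqrt{\hat q_j}-\sqrt{L/n}\big)_+^2$
\If{$\sum_ja_j\ge Kv$}
\State Run a fresh copy of Algorithm~\ref{alg:known} with input $(a,n)$ in rounds $n+1,\dots,\min\{2n,T\}$
\Else
\State Use the uniform policy in those rounds
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:unknown}
Algorithm~\ref{alg:unknown} has the following guarantees for every $q$.
\begin{enumerate}
\item[(a)] With $L=0$,
\[
\Reg=O(R_T)\qquad\text{and}\qquad\Vio=O\Big(\sqrt{vM/T}\Big)=O\Big(\sqrt{M/(KT)}\Big).
\]
\item[(b)] Let $\gamma>0$, $\delta\in(0,1)$ and $L=\ln(M\lceil\log_2T\rceil/\delta)$. With probability at least $1-\delta$, we have $P_t\in\Omega(q)$ for all $t\le T$. Moreover,
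\[
\Reg=O\Big(R_T+\sqrt{TML}+\frac{ML}{\gamma^2}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Repairing the benchmark.}
Fix $P_*\in\Omega(q)$ and an admissible $a$. Let $\mu_i=\sum_ja_jp_*^j(i)$. Define deficits $m_i^-=(v-\mu_i)_+$ and surpluses $m_i^+=(\mu_i-v)_+$, with totals $m^-$ and $m^+$. Since $m_i^-\le\sum_j|q_j-a_j|p_*^j(i)$, we have $m^-\le\|q-a\|_1$. Also $m^+-m^-=\sum_ja_j-Kv\ge0$.

If $m^-=0$, let $P=P_*$. Otherwise define $p^j$ by the following experiment. Draw $i\sim p_*^j$. If $m_i^+>0$, then with probability $m^-m_i^+/(m^+\mu_i)\le1$ replace $i$ by an arm drawn in proportion to the deficits. Under the weights $a$, each arm in deficit rises to exactly $v$, and no arm loses more than its surplus. The total mass moved is $m^-$. Thus $P\in\Omega(a)$ and $\sum_ja_j\TV(p^j,p_*^j)\le m^-$, which gives
\begin{equation}\label{eq:repair}
\sum_jq_j\TV(p^j,p_*^j)\le2\|q-a\|_1 .
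\end{equation}

\emph{Regret.}
Condition on the first $n$ rounds, which fixes $a$ and $P$. By~\eqref{eq:general} and~\eqref{eq:repair}, an epoch that runs Algorithm~\ref{alg:known} has expected regret at most $36R_n+50n\|q-a\|_1$ against $P_*$. The entries of $q-\hat q$ sum to zero, so
\[
n\,\E\|q-\hat q\|_1\le2n\sum_{j\ge2}\E|q_j-\hat q_j|\le2\sum_{j\ge2}\min\big\{2q_jn,\sqrt{q_jn}\big\}\le4A_n .
\]
In addition, we always have
\begin{equation}\label{eq:shrink}
\|\hat q-a\|_1\le2\sqrt{L/n}\sum_j\sqrt{\hat q_j}\le2\sqrt{ML/n}.
\end{equation}
The ratio $R_n/\sqrt n$ is nondecreasing in $n$. Summing over $n=1,2,4,\dots$ therefore shows that these epochs cost $O(R_T+\sqrt{TML})$ in total. By~\eqref{eq:radius}, round $1$ costs at most $\sum_jq_j\sigma_j(q)\le\gamma+2\rho\le2R_1\le2R_T$.

If $L=0$, then $a=\hat q$ is always admissible, so no epoch uses the uniform policy. In case (b), such an epoch has $\|\hat q-a\|_1>\gamma$, and hence $n<4ML/\gamma^2$ by~\eqref{eq:shrink}. These epochs contain at most $8ML/\gamma^2$ rounds. Both regret bounds follow.

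\emph{Violation in (a).}
Let $r=\|\sqrt q-\sqrt{\hat q}\|_2$, with square roots taken entrywise. For $P\in\Omega(\hat q)$, the triangle inequality gives
\[
\Big(\sum_jq_jp^j(i)\Big)^{1/2}\ge\Big(\sum_j\hat q_jp^j(i)\Big)^{1/2}-r\ge\sqrt v-r .
\]
The violation in each round of the epoch is thus at most $2r\sqrt v$. Moreover, $\E r^2\le\sum_j\E(\hat q_j-q_j)^2/q_j=(M-1)/n$. Hence $T\cdot\Vio\le\sum_n2\sqrt{vMn}=O(\sqrt{vMT})$, where the sum is over epochs.

\emph{Fairness in (b).}
If $a_j>q_j$, then $\hat q_j>x:=(\sqrt{q_j}+\sqrt{L/n})^2$. This is impossible when $x\ge1$. Otherwise, by the Chernoff bound, it has probability at most $e^{-n\,\kl(x,q_j)}\le e^{-L}$, since the Bernoulli divergence satisfies $\kl(x,y)\ge(\sqrt x-\sqrt y)^2$. There are $M$ contexts and $\lceil\log_2T\rceil$ epochs. So with probability at least $1-\delta$, every epoch has $a\le q$ entrywise, and then $\Omega(a)\subseteq\Omega(q)$. The uniform policy is always fair.
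\end{proof}

Both additional terms in part (b) are necessary. The next bound matches them up to constants once $\delta\le1/(M\lceil\log_2T\rceil)$, since then $L\le2\ln(1/\delta)$.

\begin{theorem}\label{thm:unknownlower}
Let $M=K$, $0<\gamma\le1/16$ and $0<\delta\le2^{-16}$. Suppose that a learner is not given $q$, and that for every $q$ and every environment it satisfies $P_1,\dots,P_T\in\Omega(q)$ with probability at least $1-\delta$. Then for some $q$ and some environment,
\[
\Reg\ge c_1\min\Big\{T,\ \sqrt{TM\ln(1/\delta)}+\frac{M\ln(1/\delta)}{\gamma^2}\Big\},
\]
where $c_1>0$ is a universal constant.
\end{theorem}

\begin{proof}
Use the losses $l_t(i)=\one\{i\ne j_t\}$, and let $\lambda=\ln(1/\delta)$. If all $q_j\ge v$, then the policy $p^j=e_j$ is fair and has zero loss. The regret then equals the learner's expected loss.

Let $\chi^2(q\|q')=\sum_j(q_j-q_j')^2/q_j'$, which is an upper bound on $\KL(q\|q')$. The laws of the first $n$ rounds under $q$ and $q'$ have divergence at most $n\chi^2(q\|q')$. By~\eqref{eq:dv} and the learner's guarantee under $q'$,
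\begin{equation}\label{eq:transfer}
n\chi^2(q\|q')\le\frac\lambda{16}\quad\Longrightarrow\quad
\PP_q\big(P_t\notin\Omega(q')\big)\le\frac1{16}+\frac{\ln2}{\lambda}\le\frac18\quad\text{for all }t\le n .
\end{equation}

\emph{The first term.}
Let $q=(v+\gamma,v,\dots,v)$ and $\kappa=\min\{1/2,\sqrt{K\lambda/(48T)}\}$. For $i\ge2$, let $q^i=q+\kappa v(e_1-e_i)$. Then $\chi^2(q\|q^i)\le3\kappa^2/K$, so~\eqref{eq:transfer} applies with $n=T$. Since $q^i\le2q$ entrywise, every $P\in\Omega(q^i)$ satisfies
\[
v\le(1-\kappa)v+2\sum_{j\ne i}q_jp^j(i).
\]
The last sum is the expected loss incurred on arm $i$, and it is thus at least $\kappa v/2$. Summing over $i\ge2$ and over rounds gives $\Reg\ge\frac78T(K-1)\kappa v/2\ge\kappa T/5$.

\emph{The second term.}
Let $q$ be uniform and $\kappa=8\gamma\le1/2$. For $i\in[K]$, let $q^i=q+\frac\kappa K(q-e_i)$. All entries of $q^i$ are at least $1/(2K)$, so $\chi^2(q\|q^i)\le2\kappa^2/K$. Thus~\eqref{eq:transfer} applies with $n=\min\{T,\lfloor K\lambda/(32\kappa^2)\rfloor\}$, where the floor is at least $1$.

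For $P\in\Omega(q)$, write $\mu_i=\sum_jq_jp^j(i)\ge v$. If also $P\in\Omega(q^i)$, then $p^i(i)\le\mu_i+K(\mu_i-v)/\kappa$. Since $\sum_i(\mu_i-v)=\gamma$, the probability that $P$ incurs zero loss is
\[
\frac1K\sum_ip^i(i)\le\frac1K+\frac\gamma\kappa+\frac1K\sum_i\one\{P\notin\Omega(q^i)\}.
\]
Each of the first $n$ rounds therefore has expected loss at least $1-\frac12-\frac18-\frac18-\delta\ge\frac15$. Hence $\Reg\ge n/5$. The larger of the two bounds proves the theorem.
\end{proof}

\section{Discussion}\label{sec:discussion}

The rate~\eqref{eq:rate} separates the effects of contexts and of fairness. If the contexts other than the most frequent one have constant total probability, then $B_T=O(A_T)$, and the fairness level changes the minimax regret by at most a constant factor. Even when all arms must be selected equally often, the learner still has to decide which arms to use in which contexts. If one context dominates, a stricter constraint lowers the regret. The decrease is slightly slower than linear in $\gamma$, because the constraint also limits the learner's ability to concentrate its samples.

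\medskip
\noindent\textbf{Future Directions.}
Our characterization concerns expected regret against a fixed policy, with the same minimum rate for all arms. We have not treated arm-dependent rates or high-probability regret. For exact fairness with unknown $q$, Theorem~\ref{thm:unknownlower} establishes optimality only in the worst case over $q$ and for $M=K$. The optimal additional cost for each individual $q$ remains to be found. We also have not tested the algorithms in simulation or with users.

\medskip
\noindent\textbf{Conclusion.}
The minimax regret of fair contextual bandits is $\Theta(R_T)$ for all values of the parameters. FTRL with a suitable regularizer attains it, and the same regret is achievable without knowing the context distribution if a vanishing average violation is allowed.

\end{document}
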